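# Unknown null matrices and Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The distinguishing problem for Gaussian Graphical Models (GGMs) asks whether a precision matrix $\Theta$ has been changed by a sparse perturbation $\Delta$. Russo [Rus21] studies it when $\Theta$ is given to the tester, and suspects that this makes the problem easy. We determine what that knowledge is worth, by letting $\Theta$ be an arbitrary positive definite matrix accessible only through samples.

Let $\Delta$ change at most $s$ edges among $p$ variables, with bounded degree and normalized strength at least $\kappa$. If $\Theta$ is known, or if both matrices are well-conditioned, then $O(\log p/\kappa^2)$ samples suffice. We prove that with neither assumption the sample complexity is $\log p/\kappa^2+\sqrt s$, up to a factor $\sqrt{\log p}$ in the second term. The upper bound holds at every condition number. The lower bound needs only degree three, constant strength and polynomial condition number. Ill-conditioning is therefore a statistical obstacle here, which it is not for learning a sparse GGM.

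The same construction gives a random null matrix for which the low degree likelihood ratio (LDLR) is bounded up to sample degree $\Theta(\sqrt p)$, even at sample sizes where a polynomial time test succeeds.

## Contents

1. Introduction
2. Techniques
3. Related Work
4. Proofs of results
5. Beyond the information threshold
6. Conclusion

## 1 Introduction

To decide whether a network of dependencies has changed, one needs a baseline. Theory usually supplies the baseline as a matrix, whereas an experiment supplies a second data set, often far too small to estimate that matrix. The basic example of the first kind is the following.

**Problem 1.1** (Planted edge)**.** We are given a precision matrix $\Theta\in\mathbb R^{p\times p}$ with unit diagonal, and $m$ independent samples.

- Under the null hypothesis, the samples have law $\mathcal N(0,\Theta^{-1})$.
- Under the alternative, they have law $\mathcal N(0,(\Theta+\Delta)^{-1})$, where $\Delta=\kappa(e_ie_j^\top+e_je_i^\top)$ for a random pair $i\ne j$.

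Russo [Rus21] places the threshold of this problem at order $\log p/\kappa^2$ for well-conditioned $\Theta$. He proposes looking for harder problems by making the null matrix random and ill-conditioned. We follow this direction, and find that the difficulty is already information-theoretic.

### 1.1 Model

**Definition 1.2** (Sparse change)**.** A *change* is a pair $(\Theta,\Delta)$ of symmetric $p\times p$ matrices such that $\Theta\succ0$, $\Theta+\Delta\succ0$, and $\Delta$ is nonzero with zero diagonal. Its *graph* has the edges $\{i,j\}$ with $\Delta_{ij}\neq0$. It has *strength* $\kappa\in(0,1]$ if

$$|\Delta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}\qquad\text{for every edge }\{i,j\}.$$

We write $\mathcal C(p,s,d,\kappa)$ for the changes of strength $\kappa$ with at most $s$ edges and maximum degree at most $d$.

The matrix $\Theta$ may be dense. Throughout, $c,C>0$ are absolute constants that may vary between lines. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order, and $\|\cdot\|_\infty$ is the largest absolute entry.

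### 1.2 Overview of techniques

**Rotations.** Stack two sets of $m$ samples as the rows of a matrix $Z$. If nothing has changed, the law of $Z$ is invariant under rotations of $\mathbb R^{2m}$. Concentration on the rotation group gives probabilities as small as $e^{-cm^2}$, which pays for a search over $s$ unknown entries once $m^2\gtrsim s\log p$. We use spectral projections of $Z\Delta Z^\top$, because they stay bounded at every condition number.

**Masking.** For the lower bound, hidden variables cancel the marginal effect of each changed edge, and large latent factors conceal the hidden variables. What remains of the change is a system of $O(m^2)$ bilinear relations among the samples. When $m^2\lesssim s$, the unknown weights of $\Delta$ absorb these relations.

### 1.3 Problem and goals

**Problem 1.3** (GGM Distinguishing Problem, *unknown null*)**.** We observe $m$ samples from $\mathcal N(0,\Theta^{-1})$ and $m$ samples from $\mathcal N(0,(\Theta+\Delta)^{-1})$, all independent. Neither matrix is given. We must distinguish

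$$H_0:\ \Delta=0,\ \Theta\succ0\text{ arbitrary},\qquad\qquad H_1:\ (\Theta,\Delta)\in\mathcal C(p,s,d,\kappa).$$

The *risk* of a test is its worst type I error plus its worst type II error. Let $m_{\mathsf{STAT}}$ be the least $m$ for which some test has risk at most $1/3$.

**Goals.** A sparse GGM can be learned from a number of samples that does not depend on its condition number [MVL20]. One might expect the same for detecting a sparse change, especially since every additional strong edge seems to be additional evidence.

**Question 1.4.** For bounded $d$, do $O(\log p/\kappa^2)$ samples suffice in Problem 1.3? If not, how many are needed?

**Question 1.5.** When the null matrix is random and ill-conditioned, does a bounded LDLR still indicate computational hardness?

### 1.4 Organization and summary of results

Section 2 collects our tools and Section 3 discusses earlier work. Section 4 answers Question 1.4 with the following two theorems.

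**Theorem 1.6** (Theorem 4.2, *informal*)**.** *For arbitrary $\Theta$, Problem 1.3 can be solved with $O(d^2\log p/\kappa^2+\sqrt{s\log p})$ samples.*

In particular, about $\sqrt p$ samples detect every strong change of bounded degree. The square root cannot be improved.

**Theorem 1.7** (Theorem 4.7, *informal*)**.** *For $d=3$ and $\kappa=1/4$, no test using $c\sqrt s$ samples does noticeably better than guessing, even if the condition numbers are polynomial in $s$.*

Section 5 shows that this cost disappears if the null is known or the matrices are well-conditioned. It then answers Question 1.5 in the negative.

**Theorem 1.8** (Theorem 5.3, *informal*)**.** *For every sample size, there is a random null matrix for which the LDLR is bounded up to sample degree $\Theta(\sqrt p)$. Yet $O(p)$ samples solve the same problem in polynomial time.*

## 2 Techniques

### 2.1 Standard estimates

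**Fact 2.1** (Theorem 5.2.7 in [Ver18])**.** *If $O$ is Haar distributed on $SO(n)$ and $f$ is $1$-Lipschitz in Frobenius norm, then $\mathbb P[|f(O)-\mathbb Ef|>u]\le2e^{-cnu^2}$.*

**Fact 2.2** (from Theorem II.13 in [DS01])**.** *An $N\times q$ standard Gaussian matrix with $q\le N/4$ has $\sigma_q\ge\sqrt N/4$ with probability at least $1-e^{-N/32}$.*

**Fact 2.3** ([Mil64])**.** *The zero set of a polynomial of degree at most $D$ on $\mathbb R^N$ has at most $(2D)^N$ connected components.*

We also use Weyl's inequalities $\lambda_{i+j-1}(A+B)\le\lambda_i(A)+\lambda_j(B)$ and $\sigma_{i+j-1}(AB)\le\sigma_i(A)\sigma_j(B)$.

### 2.2 Spectral projections of a linear family

A net over the entries of $\Delta$ would have size depending on the condition number. We cover the resulting projections directly, by counting sign regions in the manner of [War68]. For symmetric $B$ with $\lambda_j(B)>\lambda_{j+1}(B)$, let $P_j(B)$ be the projection onto its top $j$ eigenvectors.

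**Lemma 2.4.** *Let $n\ge2$, $k\ge1$, and let $\mathcal V$ be a space of symmetric $n\times n$ matrices of dimension at most $k$. For each $j$, the projections $P_j(B)$ with $B\in\mathcal V$ can be partitioned into at most $n^{Ck}$ sets of Frobenius diameter at most $1/n$.*

*Proof.* Enlarge $\mathcal V$ to contain $B_*=\mathrm{diag}(1,\dots,n)$. Let $\Gamma=\{(i+\tfrac12)n^{-3}:-n^3\le i<n^3\}$ and $\chi(x)=\det(x\,\mathrm{Id}-B)$. Define

$$Q(B)=\prod_{a=1}^n\Big[\chi'(\lambda_a)\prod_{u,v\in[n]}\ \prod_{\xi\in\Gamma}\big(\mathrm{adj}(\lambda_a\mathrm{Id}-B)_{uv}-\xi\,\chi'(\lambda_a)\big)\Big].$$

This expression is symmetric in the eigenvalues, so it is a polynomial in the entries of $B$. It is homogeneous of degree at most $3n^7$.

For a simple eigenvalue $\lambda_a$, the eigenprojection is $\mathrm{adj}(\lambda_a\mathrm{Id}-B)/\chi'(\lambda_a)$. Hence $Q(B)\neq0$ exactly when the spectrum is simple and no eigenprojection has an entry in $\Gamma$. In particular $Q(B_*)\ne0$, so $\{Q\neq0\}$ is dense in $\mathcal V$. By Fact 2.3, applied to $\{(B,y):yQ(B)=1\}$, this set has at most $n^{Ck}$ components.

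On one component, each entry of each eigenprojection is continuous, lies in $[-1,1]$ and avoids $\Gamma$. It therefore varies by at most $n^{-3}$, and $P_j$ varies by at most $1/n$ in Frobenius norm. Finally, every $B$ with $\lambda_j>\lambda_{j+1}$ is a continuity point of $P_j$ in the closure of some component. □

### 2.3 Low Degree Likelihood Ratio for a random null

Following [BBH+20], a polynomial has *samplewise degree* $(t,k)$ if each monomial involves at most $k$ samples and has degree at most $t$ in each. For laws $\mathbb P_0,\mathbb P_1$ of the whole data set, put

$$\mathrm{LDLR}_{t,k}=\max_\psi\frac{\mathbb E_1\psi-\mathbb E_0\psi}{\sqrt{\mathrm{var}_0\,\psi}},\tag{2.1}$$

where $\psi$ ranges over nonconstant polynomials of samplewise degree $(t,k)$. For a square-integrable likelihood ratio $L$, this is the norm of the projection of $L-1$ onto these polynomials. The formula applies equally when $\mathbb P_0$ is a mixture.

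## 3 Related Work

### 3.1 GGM: Bounds without condition numbers

Learning a graph of degree $d$ and strength $\kappa$ requires $\Omega(\log p/\kappa^2)$ samples [WWR10]. At any condition number, $O(d\log p/\kappa^2)$ samples suffice [MVL20]. Efficient algorithms exist for attractive and walk-summable models [KKMM20], and [KKMR24] gives low degree evidence of a $d$ versus $d^2$ gap for testing against the empty graph. All of these results assume that the precision matrix itself is sparse.

### 3.2 GGM: Sparse changes from two samples

The closest lower bound is due to Gangrade, Nazer and Saligrama [GNS17], who show that Gaussian change detection needs $\Omega(\log p/\kappa^2)$ samples. They also question whether sparse changes remain easy without technical conditions. Their Gaussian bound uses a single edge, and we know of no earlier detection lower bound that grows with the number of strong edges.

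Upper bounds for dense $\Theta$ come from differential network estimation [ZCL14]. Liu et al. [LSR+17] use at least order $s^2\log p$ samples under an incoherence condition. Jiang, Wang and Leng [JWL18] obtain entrywise error $O(d^2\sqrt{\log p/m})$ under irrepresentability and norm bounds. Minimax estimation rates under norm bounds appear in [ZMK24].

Theorem 4.2 needs no such hypothesis and is sublinear in $s$. Theorem 4.7 shows that a guarantee depending only on $d,\kappa$ and $\log p$ is impossible without one.

### 3.3 GGM: Earlier uses of our techniques

Rotation tests are classical; see [Lan05]. The tilted law on rotations in Section 4.3 is a matrix version of Bingham's distribution [Bin74]. That $m^2$ bilinear measurements can determine about $m^2$ well-spread entries is familiar from matrix sketching [DSBN15].

Failures of the low degree heuristic are given in [HW20], and in [JV26] for robust subspace recovery. The latter is closest in spirit to Theorem 5.3.

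## 4 Proofs of results

### 4.1 Rotation reformulation for GGMs

Put $n=2m$ and $\ell=\log(pn)$. Let $Z\in\mathbb R^{n\times p}$ have the first data set $X$ as its top $m$ rows and the second data set $Y$ below. Let $J=\mathrm{diag}(\mathrm{Id}_m,-\mathrm{Id}_m)$.

**Definition 4.1.** Let $B$ be a symmetric $n\times n$ matrix and let $t'<t$. Let $P$ project onto its eigenvectors with eigenvalue at least $t$, and $R$ onto those with eigenvalue at most $t'$. If $j=\mathrm{rank}\,P\ge1$ and $\mathrm{rank}\,R\ge m$, we call $(P,R)$ a *spectral pair* of $B$, of *rank* $j$ and *width* $t-t'$. Its *score* is

$$\Lambda(P,R)=\max\left\{\frac{|\mathrm{tr}(JP)|}{\sqrt j},\ \frac{\sqrt j}{2}-\|RJP\|_F\right\}.$$

For $O\in SO(n)$, write $\Lambda_O=\Lambda(OPO^\top,ORO^\top)$. This is the same formula with $J$ replaced by $K=O^\top JO$. Both terms in the maximum are therefore $2$-Lipschitz in $O$.

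> **Procedure: GGM Rotation Test**
>
> **Result:** Change / No change
>
> 1. For $k\ge1$ set $\tau_k=C_0\sqrt{k\ell/n}$, where $C_0$ is a large absolute constant.
> 2. Search for $k\ge1$, a symmetric zero-diagonal $M$ with at most $k$ edges, and a spectral pair of $ZMZ^\top$ with score greater than $\tau_k$.
> 3. If one exists, output Change. Otherwise output No change.

The test is not told $s$, $d$ or $\kappa$. Recall that a matching is *induced* if no other edge joins two of its vertices.

**Theorem 4.2** (Upper bound)**.** *For every $\Theta\succ0$, the rotation test has type I error at most $p^{-2}$. Suppose a change has strength $\kappa$, exactly $s$ edges, and an induced matching with $\nu$ edges. Then the type II error is at most $p^{-2}$ whenever*

$$m\ge C\left(\sqrt{s\ell}+\frac{s\ell}{\nu\kappa^2}\right).\tag{4.1}$$

### 4.2 The null distribution

*Proof of the type I bound.* Fix a spectral pair and let $O$ be Haar distributed. Since $\mathrm{tr}J=0$, we have $\mathbb E\,\mathrm{tr}(KP)=0$.

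In any orthonormal basis, the rows of $K$ are unit vectors. Also $(1+K_{aa})/2$ has law $\mathrm{Beta}(m/2,m/2)$, so $\mathbb EK_{aa}^2=1/(m+1)\le1/2$. By symmetry $\mathbb EK_{ab}^2\ge1/(2n)$ for $a\ne b$, which gives $\mathbb E\|RKP\|_F^2\ge j/4$. Fact 2.1 bounds the variance of $\|RKP\|_F$ by $C/n$, so its mean is at least $\sqrt j/2-C/\sqrt n$. Applying Fact 2.1 to both terms of the score,

$$\mathbb P\big[\Lambda_O>u+C/\sqrt n\big]\le4e^{-cnu^2}.\tag{4.2}$$

Under $H_0$, the matrices $Z$ and $OZ$ have the same law. We may thus fix $Z$ and run the test on $OZ$. There are at most $p^{2k}$ sets of $k$ edges. For each, the matrices $ZMZ^\top$ form a space of dimension at most $k$.

Apply Lemma 2.4 to $P$ and to $\mathrm{Id}-R$. The spectral pairs of this space fall into at most $n^{Ck}$ classes. Within a class the ranks agree, and $\Lambda_O$ varies by at most $2/n$ for every $O$. Using (4.2) on one member of each class, the rejection probability is at most

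$$\sum_{k\ge1}4p^{2k}n^{Ck}e^{-cC_0^2k\ell}\le p^{-2}$$

for large $C_0$. □

### 4.3 The alternative distribution

The test is invariant under rescaling coordinates, so assume that $\Theta$ has unit diagonal. Then so does $\bar\Theta=\Theta+\Delta/2$. Set

$$A=\tfrac12\bar\Theta^{-1/2}\Delta\bar\Theta^{-1/2},\qquad B=Z\Delta Z^\top.$$

The eigenvalues $a_i$ of $A$ lie in $(-1,1)$, because $\bar\Theta\pm\Delta/2\succ0$. We first show that many of them are large, however dense $\Theta$ is.

**Lemma 4.3.** *For $h=\lceil2\nu/3\rceil$, we have $\sigma_h(A)\ge\kappa/6$.*

*Proof.* Let $I$ be the $2\nu$ vertices of the induced matching. All singular values of $\Delta_{II}$ are at least $\kappa$. We have $\Delta_{II}=2L^\top AL$, where $L$ consists of the columns of $\bar\Theta^{1/2}$ indexed by $I$. These columns are unit vectors, so $\sigma_h(L)^2\le2\nu/h\le3$. Since $3h-2\le2\nu$,

$$\kappa\le\sigma_{3h-2}(\Delta_{II})\le2\sigma_h(L)^2\sigma_h(A)\le6\sigma_h(A).\qquad\square$$

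**Lemma 4.4.** *Let $m\ge4$. With probability at least $1-2e^{-m/32}$, one of $B,-B$ has a spectral pair whose rank $j$ and width $g$ satisfy*

$$j\ge c\min(m,\nu),\qquad g^2j\ge c\kappa^2m^2\nu.$$

*Proof.* Whiten by $\bar\Theta$ and diagonalize $A$. The off-diagonal block of $B$ becomes

$$X\Delta Y^\top=GEG'^\top,\qquad E=\mathrm{diag}\Big(2a_i/\sqrt{1-a_i^2}\Big),$$

where $G,G'$ are independent $m\times p$ standard Gaussian matrices. By Lemma 4.3, at least $h$ diagonal entries of $E$ have magnitude at least $\kappa/3$.

Let $q=\min(h,\lfloor m/4\rfloor)$, and consider the corresponding $m\times h$ submatrix of $G'$. Apply Fact 2.2 to $q$ of its columns if $h\le m$, and to $q$ of its rows otherwise. This gives $\sigma_q(EG'^\top)\ge\kappa\sqrt{\max(m,h)}/12$.

Now condition on $G'$, and apply Fact 2.2 to $G$ restricted to the top $q$ left singular vectors of $EG'^\top$. With the stated probability,

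$$\sigma_q(X\Delta Y^\top)\ge g:=\kappa\sqrt{m\max(m,h)}/48.$$

The matrix $B-JBJ$ has eigenvalues $\pm2\sigma_i(X\Delta Y^\top)$. With $r=\lceil q/2\rceil$, Weyl's inequality yields

$$\lambda_r(B)-\lambda_{n-r+1}(B)\ge\lambda_{2r-1}(B-JBJ)\ge2g.$$

Hence $\lambda_r-\lambda_{m+1}\ge g$ or $\lambda_m-\lambda_{n-r+1}\ge g$. Accordingly, $B$ or $-B$ has a spectral pair of width $g$ and rank $j\ge r\ge\min(m,h)/16$. Both bounds follow. □

The next lemma turns a spectral pair into power. It places no upper bound on the eigenvalues, and this is what removes the condition number.

**Lemma 4.5.** *Let $B$ be a fixed symmetric matrix, and let $O\in SO(n)$ have Haar density proportional to $e^{H(O)}$, where $H(O)=\frac14\mathrm{tr}(JOBO^\top)$. Let $(P,R)$ be a spectral pair of $B$ or $-B$, of rank $j$ and width $g$. If*

$$0<\tau\le\sqrt j/8\qquad\text{and}\qquad g\sqrt j\ge128\,n\tau,$$

*then $\mathbb P[\Lambda_O\le\tau]\le2e^{-n\tau^2/3}$.*

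*Proof.* Replacing $(B,J)$ by $(-B,-J)$ changes neither $H$ nor the score, so assume the pair belongs to $B$. After multiplying $O$ on the right by a fixed rotation, we may take $B=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Then $H=\frac14\sum_a\lambda_aK_{aa}$.

Let $\partial_{ab}$ be the derivative at $t=0$ along $O\exp(t(e_be_a^\top-e_ae_b^\top))$. Direct computation gives

$$\partial_{ab}K_{aa}=2K_{ab},\qquad\partial_{ab}K_{bb}=-2K_{ab},\qquad\partial_{ab}K_{ab}=K_{bb}-K_{aa},$$

and the other diagonal entries have derivative zero.

Consider the vector field $V=\sum_{a\le j<b}K_{ab}\partial_{ab}$. Its Frobenius length is at most $\sqrt{2j}$, since $K$ has unit rows. Using $\mathrm{tr}K=0$, we find

$$\sum_{a\le j<b}\partial_{ab}K_{ab}=-n\,\mathrm{tr}(KP),\qquad VH=\frac12\sum_{a\le j<b}(\lambda_a-\lambda_b)K_{ab}^2\ge\frac g2\|RKP\|_F^2.$$

For Lipschitz $\varphi$, the Haar integral of $\partial_{ab}(K_{ab}\varphi e^H)$ vanishes. Summing over $a\le j<b$ gives

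$$\mathbb E\big[\varphi\cdot(VH-n\,\mathrm{tr}(KP))\big]=-\mathbb E[V\varphi].\tag{4.3}$$

Choose $\varphi=\exp(\theta(2\tau-\Lambda_O)_+)-1$ with $\theta=g\sqrt j/384$. Wherever $\varphi>0$, we have $|\mathrm{tr}(KP)|\le2\tau\sqrt j$ and $\|RKP\|_F\ge\sqrt j/4$. On this set,

$$VH-n\,\mathrm{tr}(KP)\ge\frac{gj}{32}-2n\tau\sqrt j\ge\frac{gj}{64}.$$

Since the score is $2$-Lipschitz, almost everywhere

$$|V\varphi|\le3\theta\sqrt j\,(\varphi+1)=\frac{gj}{128}(\varphi+1).$$

Thus (4.3) gives $2\,\mathbb E\varphi\le\mathbb E\varphi+1$, so $\mathbb E[\varphi+1]\le2$. Markov's inequality yields $\mathbb P[\Lambda_O\le\tau]\le2e^{-\theta\tau}$, and $\theta\ge n\tau/3$. □

*Proof of the type II bound in Theorem 4.2.* The density of the data is

$$\rho(Z)\propto\exp\left(-\tfrac12\mathrm{tr}(Z\bar\Theta Z^\top)+\tfrac14\mathrm{tr}(JZ\Delta Z^\top)\right).$$

Let $\bar\rho(Z)=\int\rho(OZ)\,dO$. Draw $Z\sim\rho$, and then draw $O$ with Haar density $\rho(OZ)/\bar\rho(Z)$. The matrix $OZ$ has density $\int\rho(O^\top Z)\rho(Z)/\bar\rho(Z)\,dO=\rho(Z)$, so we may run the test on $OZ$.

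The first term in the exponent is rotation invariant. Given $Z$, the law of $O$ is therefore the one in Lemma 4.5.

Take the pair from Lemma 4.4 and $\tau=\tau_s$. The hypotheses of Lemma 4.5 follow from

$$m\min(m,\nu)\ge Cs\ell\qquad\text{and}\qquad m\nu\kappa^2\ge Cs\ell,$$

and (4.1) implies both. The test then rejects with $M=\Delta$ or $M=-\Delta$, except with probability at most $2e^{-m/32}+2e^{-C_0^2s\ell/3}$. This is at most $p^{-2}$, since (4.1) also gives $m\ge C\ell$. □

### 4.4 Choice of null and alternative distributions

We now construct the hard instances. Fix an integer $n\ge2$, which will bound the total number of samples, and $\varepsilon\in(0,1)$. The sign $\sigma=-1$ will give $\Theta$, and $\sigma=+1$ will give $\Theta+\Delta$.

**Latent variables.** Let $y,y',u,u'\in\mathbb R^{n^2}$ and $f,f',h,h'\in\mathbb R^n$ have density proportional to $e^{-q_\sigma/2}$, where

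$$q_\sigma=q(y,u,f,h)+q(y',u',f',h')+\sigma\left(-\tfrac13y^\top y'+u^\top u'+f^\top h'+h^\top f'\right)$$

and $q(y,u,f,h)=\|y\|^2+y^\top u+\|u\|^2+\|f\|^2+\|h\|^2$.

The form splits into $2\times2$ blocks. The pairs $(f_i,h_i')$ and $(h_i,f_i')$ have unit diagonal and off-diagonal entry $\sigma/2$. The two pairs $(y_i\pm y_i',\,u_i\pm u_i')/\sqrt2$ have precision matrices

$$\begin{pmatrix}5/6&1/2\\1/2&3/2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}7/6&1/2\\1/2&1/2\end{pmatrix},$$

in an order depending on $\sigma$. All blocks are positive definite, and both displayed matrices have an inverse with first entry $3/2$. Consequently, for either sign,

$$(y,y')\sim\mathcal N(0,\tfrac32\mathrm{Id})\quad\text{and}\quad(f,f')\sim\mathcal N(0,\tfrac43\mathrm{Id})\quad\text{independently}.\tag{4.4}$$

**Masking.** Draw $S\in\mathbb R^{n\times n}$ and $T,T'\in\mathbb R^{n^2\times n}$ with independent uniform entries in $[-1,1]$. Independently draw $w$ uniformly from $[1,2]^{n^2}$, and put $W=\mathrm{diag}(w)$. These *parameters* are shared by all samples. Define $z=(z_1,z_2,z_3)$ and $z'=(z_1',z_2',z_3')$ by

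$$\begin{aligned}z_1&=f,&z_1'&=-S^\top f'-T^\top Wz_3'+\varepsilon^2h',\\z_2&=Sf-\varepsilon T'^\top Wu+\varepsilon^2h,\qquad&z_2'&=f',\\z_3&=Tf+\varepsilon u,&z_3'&=T'f'+\varepsilon W^{-1}u'.\end{aligned}\tag{4.5}$$

This linear map is triangular after reordering. It has norm at most $n^C$, and its inverse has norm at most $n^C\varepsilon^{-2}$. Expanding (4.5) gives

$$z_1^\top z_1'+z_2^\top z_2'+z_3^\top Wz_3'=\varepsilon^2\left(f^\top h'+h^\top f'+u^\top u'\right).\tag{4.6}$$

The identity also holds when the primed and unprimed variables come from different samples.

**Observed coordinates.** Assign to each $i\in[n^2]$ one or two of the $n^2+2n$ coordinates of $z$, using each coordinate once. Call the assigned vector $z_{(i)}$, and let $r_i\in\{2,3\}$ be its length plus one. Fix orthogonal $r\times r$ matrices $Q_r$ with first column $\mathbf 1/\sqrt r$. We observe

$$x_{(i)}=Q_{r_i}\begin{pmatrix}y_i\\z_{(i)}/\eta\end{pmatrix},\qquad x'_{(i)}=Q_{r_i}\begin{pmatrix}y'_i\\z'_{(i)}/\eta\end{pmatrix},\qquad i\in[n^2],$$

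where $\eta=\varepsilon^2n^{-C_1}$ for a large absolute constant $C_1$. Let $\Theta$ and $\Theta+\Delta$ be the precision matrices of $(x,x')$ for $\sigma=-1$ and $\sigma=+1$.

**Lemma 4.6.** *For all values of the parameters, $(\Theta,\Delta)\in\mathcal C(4n^2+4n,\ 4n^2+10n,\ 3,\ 1/4)$. Both precision matrices have condition number at most $(n/\varepsilon)^C$.*

*Proof.* By (4.6), the quadratic form of $\Delta$ is

$$-\tfrac23y^\top y'+2\varepsilon^{-2}\left(z_1^\top z_1'+z_2^\top z_2'+z_3^\top Wz_3'\right).$$

Since $W$ is diagonal, this couples $x_{(i)}$ only to $x'_{(i)}$. So $\Delta$ has zero diagonal, and is supported on $n^2-2n$ copies of $K_{2,2}$ and $2n$ copies of $K_{3,3}$, all disjoint. These have $4n^2+10n$ edges in total.

For large $C_1$, the map from $(x,x')$ to $(u,f,h,u',f',h')$ has norm at most $10^{-3}$. Each precision matrix is then entrywise within $2\cdot10^{-3}$ of the matrix of $\|y\|^2+\|y'\|^2-\frac\sigma3y^\top y'$, where $y_i=\mathbf 1^\top x_{(i)}/\sqrt{r_i}$. For that form, block $i$ has diagonal entries $1/r_i$, and its cross entries change by $-1/(3r_i)$. The ratio is $1/3$, so the actual strength is at least $1/4$.

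The bound on the condition numbers follows from the norm bounds for (4.5) and the choice of $\eta$. □

**Theorem 4.7** (Lower bound)**.** *Let $0<\delta<1/2$ and $\varepsilon=(\delta/n)^{C_2}$, where $C_2$ is a large absolute constant. If $2m\le n$, the laws of the data under $(\Theta,0)$ and under $(\Theta,\Delta)$, averaged over the parameters, are within total variation $\delta$. Thus every test has risk at least $1-\delta$, even on matrices of condition number at most $(n/\delta)^C$.*

*Proof.* Take $n$ samples with any prescribed signs. The observations are a fixed function of $(y,y',z,z')$, so we work with these variables. We show that their joint law is within $\delta/2$ of the law obtained by setting $\varepsilon=0$ in (4.5). That law involves only the parameters and $(y,y',f,f')$. By (4.4) it does not depend on the signs, which proves the theorem.

Use capital letters for the matrices whose $n$ columns are the samples of each variable. We need two elementary facts.

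- Translating the uniform law on a box with sides at least $1$ by a vector $v$ changes it by at most $\|v\|_1$ in total variation.
- Row $i$ of the inverse of a matrix has norm equal to the reciprocal of the distance from column $i$ to the span of the other columns.

By the second fact and Gaussian estimates, with probability at least $1-\delta/8$ the norms of $F^{-1}$, $F'^{-1}$ and all latent matrices are at most $(n/\delta)^C$. Condition on latent variables with this property.

*Step 1: absorbing the hidden variables.* Define

$$\tilde T=T+\varepsilon UF^{-1},\qquad\tilde T'=T'+\varepsilon W^{-1}U'F'^{-1},\qquad\tilde S=S+(\varepsilon^2H-\varepsilon T'^\top WU)F^{-1}.$$

Then

$$Z_1=F,\quad Z_2=\tilde SF,\quad Z_3=\tilde TF,\quad Z_2'=F',\quad Z_3'=\tilde T'F'.$$

Applying (4.6) to all pairs of samples determines the last block:

$$Z_1'=-\left(\tilde S^\top+\tilde T^\top W\tilde T'-\varepsilon^2N\right)F',\qquad N=F^{-\top}\left(F^\top H'+H^\top F'+U^\top U'\right)F'^{-1}.\tag{4.7}$$

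The data are thus a function of the latent variables, $w$, and $(\tilde S,\tilde T,\tilde T')$.

Given $w$, the pair $(\tilde T,\tilde T')$ is a translate of $(T,T')$. Given also $T$ and $T'$, the matrix $\tilde S$ is a translate of $S$. At a cost of $\varepsilon(n/\delta)^C$ in total variation, we may therefore take $(\tilde S,\tilde T,\tilde T')$ to have independent uniform entries, independent of $w$.

*Step 2: absorbing the bilinear relations.* Consider the linear map

$$\mathcal K:\mathbb R^{n^2}\to\mathbb R^{n\times n},\qquad\mathcal K(v)=\tilde T^\top\mathrm{diag}(v)\tilde T'.$$

Its $n^2$ columns are independent copies of $tt'^\top$, with $t,t'$ independent and uniform in $[-1,1]^n$.

Any matrix $M$ with $\|M\|_F=1$ has an entry with $|M_{ab}|\ge1/n$. For $\beta>0$, the randomness of $t'_b$ gives $|(Mt')_a|\ge\beta/n$ except with probability $\beta$. The randomness of $t_a$ then gives $|t^\top Mt'|\ge\beta^2/n$, except with a further probability $\beta$.

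Apply this to each column, with $M$ orthogonal to the other columns and $\beta=\delta/(16n^2)$. With probability at least $1-\delta/8$, the map $\mathcal K$ is invertible and $\|\mathcal K^{-1}\|\le(n/\delta)^C$. On this event,

$$\tilde T^\top W\tilde T'-\varepsilon^2N=\mathcal K\big(w-\varepsilon^2\mathcal K^{-1}N\big).$$

The translation $\varepsilon^2\mathcal K^{-1}N$ does not depend on $w$, and $w$ occurs nowhere else in the data. Deleting $\varepsilon^2N$ from (4.7) thus costs at most $\varepsilon^2(n/\delta)^C$.

What remains is exactly the model with $\varepsilon=0$. The total cost is at most $\delta/4+\varepsilon(n/\delta)^C$, which is at most $\delta/2$ for large $C_2$. □

The same idea shows that the term $s/\nu$ in (4.1) cannot be dropped.

**Proposition 4.8.** *If $2m<d$, every test has risk at least $1$ against changes of strength $1/2$ whose graph is a star with $d$ edges.*

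*Proof.* Draw $w_1,\dots,w_{d-1}$ uniformly from $[1,2]$ and let $w_d=1$. On $(g,z)\in\mathbb R\times\mathbb R^d$, use the precision form

$$g^2+u^2+\sigma gu+\varepsilon^2\sum_{i<d}z_i^2,\qquad u=w^\top z.$$

Changing $\sigma$ from $-1$ to $1$ adds $w_i$ to the entry $(g,z_i)$. For $\varepsilon\le1$, this is a star of strength $1/2$.

The vector $\xi=(\varepsilon z_i)_{i<d}$ is standard Gaussian, and $\varepsilon z_d=\varepsilon u-\sum_{i<d}w_i\xi_i$. Condition on $d-1$ samples of $(g,u,\xi)$. The samples of $\xi$ are almost surely linearly independent, so a translation of $w$ proportional to $\varepsilon$ absorbs all the terms $\varepsilon u$. By dominated convergence, deleting these terms costs $o(1)$ in total variation as $\varepsilon\to0$. Finally, the law of $(g,\xi)$ does not depend on $\sigma$. □

### 4.5 Information threshold

**Corollary 4.9.** *For $3\le d\le s<p$ and $1/p\le\kappa\le1/4$,*

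$$c\left(\frac{\log p}{\kappa^2}+d+\sqrt s\right)\le m_{\mathsf{STAT}}\le C\left(\frac{d^2\log p}{\kappa^2}+\sqrt{s\log p}\right).$$

*Proof.* A graph with $s'$ edges and maximum degree $d$ has an induced matching with at least $s'/(2d^2)$ edges, by greedy selection. The sample size on the right is polynomial in $p$, so $\ell=O(\log p)$. Theorem 4.2 gives the upper bound.

For the term $\sqrt s$, use Theorem 4.7 with the largest $n$ such that $4n^2+10n\le s$; bounded $s$ is covered by the choice of $c$. For the term $d$, use Proposition 4.8. In both cases, pad with independent standard Gaussian coordinates.

The first term is the argument of [GNS17]. Take $\Theta=\mathrm{Id}_p$ and plant one edge of weight $\kappa$, chosen uniformly among $\lfloor p/2\rfloor$ disjoint pairs. The $\chi^2$-divergence from the null is

$$\frac1{\lfloor p/2\rfloor}\left[\left(\frac{1-\kappa^2}{\sqrt{1-4\kappa^2}}\right)^m-1\right]\le\frac{e^{3m\kappa^2}-1}{\lfloor p/2\rfloor}.$$

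Risk at most $1/3$ forces this to exceed $1$, so $m\ge c\log p/\kappa^2$. □

## 5 Beyond the information threshold

### 5.1 Known or well-conditioned null matrices

The term $\sqrt s$ needs an unknown null and ill-conditioning together. Both statements below follow from familiar identities. Assume $\Theta$ has unit diagonal, and write $\Sigma=\Theta^{-1}$ and $\Sigma'=(\Theta+\Delta)^{-1}$.

We use Bernstein's inequality in the following form. From $m\ge C\log p$ Gaussian samples with covariance $\Psi$, every entry $\Psi_{ij}$ is estimated within $C\sqrt{\Psi_{ii}\Psi_{jj}\log p/m}$, with probability at least $1-p^{-2}$.

**Proposition 5.1.** *If $\Theta$ is known, then $O(\log p/\kappa^2)$ samples detect every change of strength $\kappa$ in polynomial time.*

*Proof.* Multiply the second data set by $\Theta$. As observed in [FKLZ15], its covariance becomes $\Theta+E$, where $E=\Delta\Sigma'\Delta-\Delta$. The matrix $\Delta\Sigma'\Delta$ is positive semidefinite and has the same diagonal as $E$. Its entries are therefore bounded by $\|E\|_\infty$, and $\kappa\le\|\Delta\|_\infty\le2\|E\|_\infty$.

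With $m\ge C\log p/\kappa^2$, we estimate $E$ entrywise within $\frac\kappa8(1+\|E\|_\infty)$. Reject when the estimate has an entry exceeding $\kappa/8$ in magnitude. □

**Proposition 5.2.** *If $\Theta$ is unknown but both precision matrices have spectrum in $[1/\gamma,\gamma]$, then $O(\gamma^6\log p/\kappa^2)$ samples suffice in polynomial time.*

*Proof.* We use the symmetrized divergence, as in [DDK16]:

$$\sum_{i,j}\Delta_{ij}(\Sigma-\Sigma')_{ij}=\mathrm{tr}(\Delta\Sigma\Delta\Sigma')\ge\gamma^{-2}\|\Delta\|_F^2\ge\kappa\gamma^{-2}\sum_{i,j}|\Delta_{ij}|.$$

Hence $\|\Sigma-\Sigma'\|_\infty\ge\kappa/\gamma^2$. Comparing the sample covariances entrywise, as in [CLX13], incurs error $O(\gamma\sqrt{\log p/m})$. □

### 5.2 A bounded LDLR need not indicate hardness

**Theorem 5.3.** *Let $p=4n^2+4n$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the two data sets under $(\Theta,0)$ and $(\Theta,\Delta)$ from Section 4.4, averaged over the parameters.*

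1. *For every $m$ and $t\ge1$, we have $\mathrm{LDLR}_{t,n}\to0$ as $\varepsilon\to0$.*
2. *For $m\ge Cp$ and every $\varepsilon$, a test using polynomially many arithmetic operations has error at most $Ce^{-p}$.*

*Proof.* (1) Samplewise degree is preserved by a fixed invertible linear map on each sample, so we use the coordinates $(y,y',z,z')$. All their moments are polynomials in $\varepsilon$. At $\varepsilon=0$ the two laws coincide, by (4.4).

Consider the finite-dimensional space of polynomials of samplewise degree $(t,n)$ with no constant term. The numerator of (2.1) tends to zero on this space. It suffices to show that the variance at $\varepsilon=0$ is positive definite on it.

Suppose $\psi$ has variance zero at $\varepsilon=0$. Substituting (4.5) gives a polynomial in the parameters and latent variables that is constant on an open set, hence everywhere. Setting all latent variables to zero shows that the constant is zero.

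Now allow arbitrary real parameters. Almost every value of $n$ samples is attained by (4.5) with $\varepsilon=0$. Indeed, read off $F=Z_1$ and $F'=Z_2'$, and solve for $S,T,T'$. Then solve (4.7) for $w$, which is possible because $\det\mathcal K$ is a nonzero polynomial in $T,T'$.

So $\psi$ vanishes whenever all but $n$ samples are zero. Each of its monomials involves at most $n$ samples, and therefore $\psi=0$.

(2) With probability $1-Ce^{-p}$, each sample covariance lies between $0.9$ and $1.1$ times its expectation in the semidefinite order [Ver18, Theorem 4.6.1]. Under the alternative, the linear functional $f_1-h_1'$ of the observation has variance three times larger in the second population. Accept $H_0$ exactly when $\hat\Sigma'\preceq2\hat\Sigma$. □

**Remark 5.4.** Here $n\sim\sqrt p/2$, far above the logarithmic sample degree used as the hardness criterion in [Rus21]. The required $\varepsilon$ depends on $n,m,t$, and we do not bound it. The theorem does not contradict versions of the low degree conjecture that require a product null or tolerance to noise.

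### 5.3 Future work: efficient tests and sharper bounds

The rotation test searches over all supports and weights. We do not know a polynomial time test with the same guarantee, so an information-computation gap remains possible.

Corollary 4.9 leaves a factor $\sqrt{\log p}$ and does not settle the dependence on growing $d$. Our lower bound does not cover $d\le2$. It would also be interesting to find the exact rate as a function of the condition number.

## 6 Conclusion

For changes of bounded degree $d\ge3$, replacing the null matrix by samples raises the cost of the GGM distinguishing problem from $\log p/\kappa^2$ to $\log p/\kappa^2+\sqrt s$, up to a factor $\sqrt{\log p}$. The extra term is caused by ill-conditioning. It appears at polynomial condition number, and no larger condition number increases it beyond that factor.

Random ill-conditioned nulls thus give a harder problem, as anticipated in [Rus21]. They can also make the LDLR small where testing is easy, so a bounded LDLR alone does not establish an information-computation gap for them.
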